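# Defensive Selective Acting: The Optimal Release Gap under Anytime Risk Control for Continually Updated LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that keeps training after deployment has a moving *safe frontier*: the most permissive score threshold at which its verifier-failure rate is at most $\alpha$. An operator must control the failure rate among released answers at every round. We determine how many fewer answers the operator can release than an oracle that always knows the frontier. For a frontier of path length $P$, scores of density at most $D$, and a safety margin $\gamma$ at some lower threshold, the minimax release gap over $T\gg DP$ rounds is

$$\Theta\Big(\gamma^{-1}\sqrt{DPT}\,\log^{3/4}\frac{T}{DP}\Big).$$

**Defensive Selective Acting** (DSA) attains this rate at all horizons without knowing $P$ or $D$, and with no monotonicity or calibration assumption. On every stream, its failures exceed $\alpha$ times its releases by at most a constant, which has optimal order. The lower bound covers all wrappers and persists when the frontier only rises. We also show that wrappers which certify a threshold before using it, such as Conformal Selective Acting of Khosravi and Huo, cannot attain the rate. They lose $\Omega(T^{2/3})$ releases on improving models, and $\Omega(T)$ if the model may regress once.

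## 1 The Application Environment

**A motivating scenario.** An insurer runs an in-house model that answers coverage questions and is retrained with reinforcement learning from verifiable rewards (RLVR). Each draft is either sent or passed to a person, and a rule-based check grades it afterwards. At any audit, the share of sent answers that failed must be within budget. Every withheld answer costs staff time, and every update changes which answers are safe to send.

**The deployment loop.** We use the protocol of Khosravi and Huo [1]. In round $t$ a wrapper sees a score $S_t$, makes a release decision $A_t\in\{0,1\}$, and then sees the verdict $V_t\in\{0,1\}$. The model, the scorer and the prompts may all react to the history.

**The question.** Conformal Selective Acting (CSA) [1] controls selective risk provided that the frontier does not fall within an epoch. Its release-gap bound sums inverse squared margins over a grid of thresholds, so it diverges as the grid approaches the frontier. That paper leaves open weaker stability conditions, data-driven reaction to change, adaptive threshold schedules, and lower bounds for adaptive streams. Behind all four is one question: what is the smallest release gap achievable when the frontier moves?

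**Contributions.**

1. A wrapper whose excess failures are bounded by a constant of optimal order on every stream (Theorem 5.1, Proposition 5.2).
2. A polynomial separation between this wrapper and all certifying wrappers (Theorem 5.3).
3. Our main result: matching upper and lower bounds on the release gap, including the power of the logarithm (Theorems 5.4 and 5.5). A version with polylogarithmic time per round loses only logarithmic factors.
4. A bound that needs no margin and is tight up to one logarithm (Theorem 5.7).

## 2 Why a Moving Frontier Matters in This Setting

**Model-side: evidence expires.** A certificate for a threshold describes earlier checkpoints. If the model can regress, it says nothing about the next answer. If the model only improves, the certificate stays true but lags. An improvement of size $\epsilon$ takes about $\epsilon^{-2}$ rounds to confirm, and under steady improvement these delays cost $T^{2/3}$ releases.

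**Deployment-side: the contract asks for less.** The contract constrains a running count of failures. It does not require each round to be safe. A wrapper may be too permissive on some rounds and too strict on others, provided that the errors cancel. DSA enforces this cancellation and never estimates the frontier.

## 3 Related Work via the Statistic–Validity–Rule Framework

### 3.1 Prior wrappers

Khosravi and Huo classify a wrapper by its statistic, its validity guarantee and its deployment rule. Table 1 adds the benchmark used to measure utility.

**Table 1.** "Excess" is the number of released failures minus $\alpha$ times the number of releases $N_T$.

| Method | Statistic and rule | Validity | Benchmark for releases |
|---|---|---|---|
| LTT [2] | Offline test, fixed threshold | Fixed sample | None |
| A-RCPS [3] | E-process, certified threshold | Anytime, marginal risk | None |
| ACI [4] | Error feedback, moving threshold | Long run, marginal risk | None |
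| ExAUL [5] | Bandit weights, random threshold | Excess $O(\sqrt T)$ | Fixed threshold, penalized loss |
| CSA [1] | E-process, largest certified threshold | Excess $\tilde O(\sqrt{N_T})$ if the frontier is stable | Grid oracle with positive margins |
| **DSA** | Bounded e-process, best response to a forecast | Constant excess on every stream | Moving oracle, minimax rate |

Hard running budgets have been studied for i.i.d. arrivals [6, 7]. On arbitrary sequences, one cannot in general match a comparator that is feasible only on average [8, 9]. Recent positive results therefore use comparators that satisfy the *realized* constraint in every round [10], or in all but $o(T)$ rounds [11]. Our oracle falls outside those classes. It is safe only in conditional mean, and it fails on a constant fraction of its releases.

In unconstrained learning, square-root dependence on drift is known for noiseless concepts [12] and for convex losses [13]. The usual rate under noisy distribution drift is $T^{2/3}$ [14]. Here the constraint is noisy and need not be convex in the threshold.

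### 3.2 Borrowed tools

Choosing forecasts so that a test supermartingale cannot grow is defensive forecasting [15]. Best responses to conditionally unbiased forecasts appear in [16], and with constraints in [10]. Our surplus account resembles alpha-investing [17] and virtual queues [18]. Chaining for online prediction goes back to [19], and bounded densities are the smoothed-adversary model of [20].

The exponent $3/4$ comes from the matching theorems of Leighton and Shor [21] and Shor [22]. Lemma A.1 is a case of Talagrand's ellipsoid theorem [23]. Our lower bound combines Shor's multiscale curve with the posterior splitting of Aumann and Maschler [24]. Its additional task is to turn a curve chosen in hindsight into the true conditional frontier of a stream, without revealing that curve to the wrapper. We prove what we need from these tools.

## 4 Method: Defensive Selective Acting

### 4.1 Preliminaries

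Write $L_t=1-V_t$. The filtration $(\mathcal F_t)$ contains the whole history, including any hidden state of the model, and $\mathbb E_{t-1}$ denotes conditioning on $\mathcal F_{t-1}$. The pair $(S_t,L_t)\in[0,1]\times\{0,1\}$ has an arbitrary conditional law.

A *wrapper* computes $\pi_t\in[0,1]$ from $S_t$, its past observations and possibly a private seed. It then draws $A_t\sim\mathrm{Bernoulli}(\pi_t)$ with a fresh coin. Throughout, $C$ denotes universal constants, and $c_\alpha,C_\alpha$ denote positive constants that depend only on $\alpha$.

**Definition 4.1 (Contract and release gap).** Let $N_T=\sum_{t\le T}A_t$ and $R_T^{\rm act}=\sum_{t\le T}A_tL_t/(N_T\vee1)$. The *surplus* is

$$U_T=\sum_{t\le T}A_t(\alpha-L_t).$$

A wrapper has *allowance* $b$ if $U_T\ge-b$ for all $T$, on every stream and for all coin outcomes. In that case $R_T^{\rm act}\le\alpha+b/(N_T\vee1)$.

For a predictable threshold path $q_t\in[0,1]$, put $H_t=\mathbf 1\{S_t\le q_t\}$. The path is *safe* if $\mathbb E_{t-1}[H_t(L_t-\alpha)]\le0$ for all $t$. Define

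$$\mathrm{Gap}_T(q)=\sum_{t\le T}(H_t-A_t),\qquad P_T(q)=1+\sum_{t<T}|q_{t+1}-q_t|.$$

The *frontier* $q_t^\star$ is the largest safe threshold in round $t$.

**Assumption 4.2 (Used only for utility).**

- **(D)** The conditional density of $S_t$ is at most $D$.
- **(R)** There is a predictable *reserve path* $q'_t\le q_t$ whose gate $H'_t=\mathbf 1\{S_t\le q_t'\}$ satisfies $\mathbb E_{t-1}[H'_t(\alpha-L_t)]\ge\gamma\,\mathbb E_{t-1}[H_t]$.

On a grid of $m$ thresholds, (D) can always be arranged. Spread each of the $m+1$ score cells uniformly over an interval of length $1/(m+1)$. This preserves every grid gate and gives $D=m+1$.

Condition (R) follows from the safe-side margin of [1], imposed at the lowest threshold alone. It holds automatically, with $q'=q$, if $q$ is safe at level $\alpha-\gamma$. It also permits periods in which no release is safe.

We use the abbreviations

$$\mathcal R(T,M)=\sqrt{MT}\,\log^{3/4}(e+T/M),\qquad \ell_T=\log(eT/\delta),\qquad \varepsilon_T=\sqrt{T\ell_T}+\ell_T^2 .$$

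The function $\mathcal R$ increases in both arguments. For fixed $\delta$, $\varepsilon_T=o(\mathcal R(T,1))$.

### 4.2 The test statistic: an e-process that cannot grow

Together with $\pi_t$, DSA issues a forecast $p_t\in[0,1]$ of $L_t$. Countably many bettors, with weights $\nu_i$ summing to at most one, wager against the forecasts. The stake $x_{i,t}\in[-\frac12,\frac12]$ of bettor $i$ depends on the observed past, on $S_t$, and affinely on $\pi_t$. The capitals are

$$W_{i,t}=\nu_i\exp\sum_{s\le t}\big(x_{i,s}(L_s-p_s)-x_{i,s}^2\big),\qquad E_t=\sum_iW_{i,t}.$$

Given a cutoff $c_t\in(0,\infty]$, let $\Psi(\pi)=\sum_iW_{i,t-1}x_{i,t}(\pi)$ and use the first case that applies:

$$(p_t,\pi_t)=\begin{cases}(0,1)&\text{if }\Psi(1)\le0,\\ (1,1)&\text{if }c_t\ge1,\\ (1,0)&\text{if }\Psi(0)\ge0,\\ (c_t,\ \text{the root of }\Psi\text{ in }(0,1))&\text{otherwise.}\end{cases}\tag{1}$$

**Proposition 4.3.** Rule (1) gives $\pi_t=1$ when $p_t<c_t$, and $\pi_t=0$ when $p_t>c_t$. On every sequence, for all $i$ and $T$,

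$$\sum_{t\le T}x_{i,t}(L_t-p_t)\le\sum_{t\le T}x_{i,t}^2+\log(1/\nu_i).\tag{2}$$

### 4.3 The deployment rule: a cutoff set by the surplus

The inputs are $\alpha$, $\delta\in(0,1)$ and $\gamma\in(0,\alpha]$. Set

$$\Lambda=\frac2\gamma,\quad\theta=\frac\gamma4,\quad d_t=\frac8\gamma\log\frac{3t(t+1)}\delta,\quad w_t=\sqrt t+d_{t+1}+1,\quad b=d_1+1,$$

$$\lambda_t=\Lambda\,\mathrm{clip}(2-U_{t-1}/w_t,\,0,\,1).$$

- If $U_{t-1}\le w_t$, round $t$ is a *saving* round and $c_t=\alpha-\gamma/2$.
- Otherwise it is a *spending* round and $c_t=\alpha+1/\lambda_t$.
- A *guard* overrides (1) and sets $\pi_t=0$ if $U_{t-1}<1-b$.

**The bettors.** Define channel weights $\kappa_{1,t}=\mathbf 1\{\text{saving}\}$, $\kappa_{2,t}=(\lambda_t/\Lambda)\mathbf 1\{\text{spending}\}$, and $\kappa_{j,t}=0$ for $j>2$. Fix a countable *dictionary* of features $f_t=f(t,S_t)\in[-1,1]$, with weights $\omega(f)$ summing to at most one. Add the feature $f_t=\pi_t$ with $\omega=1$. There are two kinds of bettor.

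- For each $s\ge1$: stake $\theta\pi_t\mathbf 1\{t\ge s\}$, with weight $1/(3s(s+1))$.
- For each feature, sign and $j,r\ge1$: stake $\pm2^{-r}\kappa_{j,t}f_t$, with weight $\omega(f)/(6j(j+1)r(r+1))$.

Appendix A gives two dictionaries. The *chain dictionary* yields the optimal rate. The *box dictionary* takes $O(\log^3t)$ arithmetic operations per round. Neither depends on $T$, $D$ or the path length.

## 5 Theorems and Their Implications

Proofs are in Appendix B. In all lower bounds, $0<\gamma\le\min(\alpha,1-\alpha)/32$.

### 5.1 Safety: a constant allowance on every stream

**Motivation.** An operator cannot check a stability hypothesis in advance, so safety should not depend on one.

**Theorem 5.1 (Safety).** With any dictionary and on any stream:

1. DSA has allowance $b=1+(8/\gamma)\log(6/\delta)$.
2. With probability at least $1-\delta/3$, the guard never fires, and $R_t^{\rm act}\le\alpha$ for every $t$ from the first spending round onward.

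**Proposition 5.2 (The allowance is necessary).** Let the $L_t$ be i.i.d. Bernoulli$(\alpha-\gamma)$ and independent of the scores. If a wrapper with allowance $b$ releases infinitely often with probability at least $1-\delta$, then

$$b\ge\frac{\alpha(1-\alpha)}{8\gamma}\log\frac1\delta-1.$$

**Implications.** Part 1 comes from the guard alone. A guard that fires stops all releases for good, so the substance is in part 2. An incorrect choice of $\gamma$ can cost utility, but it cannot breach the allowance.

### 5.2 Power: the limit of certification

**Motivation.** One might hope to handle drift with better tests, finer grids or adaptive restarts. Call a wrapper *certifying* on a class of streams if it picks $\hat q_t$ from past data, releases exactly when $S_t\le\hat q_t$, and satisfies $\mathbb P(\hat q_t\le q_t^\star\ \forall t\le T)\ge0.9$ on each stream of the class. This is the no-false-certification property of [1].

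Consider streams with independent rounds and uniform scores, in which the failure probability is nondecreasing in the score and $q^\star$ satisfies (R) with $q'\equiv\frac12$. Call such a stream *improving* if the failure probability at each score is nonincreasing in time.

**Theorem 5.3 (Certification barrier).** For all large $T$:

1. A wrapper that is certifying on the improving streams has $\mathrm{Gap}_T(q^\star)\ge c_\alpha T^{2/3}$ with probability at least $0.4$ on one of them.
2. A wrapper that is certifying on the streams above with at most one change point has $\mathrm{Gap}_T(q^\star)\ge T/10$ with probability at least $0.4$ on some i.i.d. stream.

**Implications.** Both classes have $D=1$ and $P_T\le2$. By the next theorem, DSA loses only $O(\sqrt T\log^{3/4}T)$ releases on them. No choice of test, grid or restart rule closes this difference for a certifying wrapper.

### 5.3 Utility: the minimax release gap

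**Motivation.** It remains to find the best gap among all wrappers.

**Theorem 5.4 (Upper bound).** Let $q$ be any safe path satisfying Assumption 4.2, and put $M_T=D\max\{P_T(q),P_T(q')\}$. With probability at least $1-\delta$, simultaneously for all $T$, DSA with the chain dictionary satisfies

$$\mathrm{Gap}_T(q)\le\frac C\gamma\Big(\mathcal R(T,M_T)+\varepsilon_T+\frac{\ell_T}\gamma\Big).\tag{3}$$

This remains true if only the releases made in spending rounds are credited to DSA. With the box dictionary, (3) holds with $\sqrt{M_TT}\,\ell_T^2$ in place of $\mathcal R(T,M_T)$.

**Theorem 5.5 (Lower bound for adaptive streams).** There is $x_0=x_0(\alpha,\gamma)$ with the following property. Let $D\ge1$, $P\ge2$ and $T\ge x_0DP$. For every wrapper there is a stream on which, with probability at least $0.9$,

$$16\gamma\,\mathrm{Gap}_T(q^\star)-U_T\ \ge\ c_\alpha\,\mathcal R(T,DP).\tag{4}$$

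On this stream, $P_T(q^\star)\le P$, Assumption 4.2 holds with a constant reserve path, and the conditional selective risk is nondecreasing in the threshold. If $D=1$ and $P=2$, the frontier is also nondecreasing in time.

**Corollary 5.6 (Minimax rate).** Fix $\alpha,\gamma$ and $\delta\le\frac12$, and take the allowance of Theorem 5.1. Consider the streams on which $q^\star$ satisfies Assumption 4.2 with both path lengths at most $P$, where $P\ge2$. Once $T/(DP)$ is large enough, the smallest gap that can be guaranteed on this class with probability $1-\delta$ lies between $c_\alpha\gamma^{-1}\mathcal R(T,DP)$ and $C\gamma^{-1}\mathcal R(T,DP)$.

**Theorem 5.7 (No margin).** Given $T$ and $M\ge1$, let $B=\mathcal R(T,M)+\varepsilon_T$. A variant of DSA has allowance at most $CB\log(e+T/M)$ and the following guarantee under (D) alone. For any safe path with $DP_T(q)\le M$, with probability at least $1-\delta$, $\mathrm{Gap}_t(q)\le CB$ for all $t\le T$.

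**Implications.** Inequality (4) also applies to wrappers that permit the $O(\sqrt{T\log\log T})$ excess of CSA. So even under the monotonicity hypotheses of the safety theorem in [1], no horizon-independent gap holds uniformly against the true frontier. It also shows that Theorem 5.7 is optimal up to one logarithm for the larger of allowance and gap.

The structural conditions of [1] bound the downward steps of the continuous frontier by $\xi_t/\underline\kappa$. Then $P_T\le2+2\sum_t\xi_t/\underline\kappa$, and DSA has gap $\tilde O(\sqrt{(1+\sum_t\xi_t)T})$ without being told the drift.

Finally, the first spending round occurs no later than the time at which the oracle's release count exceeds the right side of (3). From then on, the contract $R_t^{\rm act}\le\alpha$ holds with no slack, on the event of Theorem 5.1.

## 6 Conclusion and Discussion

**Summary.** Anytime selective-risk control against a moving frontier costs $\Theta(\gamma^{-1}\mathcal R(T,DP))$ releases. Attaining this rate requires giving up round-by-round certificates, while the guarantee on realized failures becomes stronger.

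**Scope and limitations.** The guarantees concern the verifier's verdicts, which must be available on withheld answers too. DSA takes $\gamma$ as an input, and the variant of Theorem 5.7 takes $T$ and $M$. The chain dictionary is not computationally efficient. Constants are not optimized, and we report no experiments. The streams of Theorem 5.5 react to past verdicts, and we do not determine whether the factor $\log^{3/4}$ is needed when rounds are independent.

## References

1. H. Khosravi, X. Huo. Conformal Selective Acting: Anytime-valid risk control for RLVR-trained LLMs. arXiv:2605.20270, 2026.
2. A. Angelopoulos, S. Bates, E. Candès, M. Jordan, L. Lei. Learn then Test. arXiv:2110.01052, 2021.
3. Z. Xu, N. Karampatziakis, P. Mineiro. Active, anytime-valid risk controlling prediction sets. NeurIPS, 2024.
4. I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.
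5. M. Lee, Y. Jung, S. Park. Online conformal abstention under adversarial bandit feedback. arXiv:2506.14067, 2025.
6. R. Ao, H. Chen, D. Simchi-Levi, F. Zhu. Online resource allocation with average budget constraints. arXiv:2402.11425, 2024.
7. M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.
8. S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. JMLR, 2009.
9. V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.
10. Y. Bechavod, J. Lu, A. Roth. Dynamic regret bounds for online omniprediction with long term constraints. arXiv:2510.07266, 2025.
11. C. Yeh, N. Zhang, Y. Yue, A. Wierman. Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662, 2026.
12. D. Helmbold, P. Long. Tracking drifting concepts by minimizing disagreements. Machine Learning, 1994.
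13. L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
14. O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.
15. V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
16. G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.
17. D. Foster, R. Stine. α-investing. JRSS B, 2008.
18. M. Neely, H. Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783, 2017.
19. N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. Annals of Statistics, 1999.
20. N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
21. T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica, 1989.
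22. P. Shor. The average-case analysis of some on-line algorithms for bin packing. Combinatorica, 1986.
23. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
24. R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

## Appendix A. Algorithm details

### A.1 The chain dictionary

A path of bounded length cannot be hard to approximate at every scale. The square summability in the next lemma expresses this, and it is the source of the exponent $3/4$.

**Lemma A.1.** For integers $n,P\ge1$ and $k\ge0$ there are sets $\mathcal N(n,P,k)\subset\mathbb R^n$, with $\log|\mathcal N(n,P,k)|\le C2^k$, such that every $q\in[0,1]^n$ with $P_n(q)\le P$ has approximations $u^k\in\mathcal N(n,P,k)$ satisfying

$$\|q-u^k\|_1\le nP\,2^{-k}e_k,\qquad \sum_{k\ge0}e_k^2\le C.$$

*Proof.* **Monotone functions.** For nondecreasing $F:[0,1]\to[0,1]$ and $x\in[0,1]$, let $g_F(x)=\frac12\mathrm{Leb}\{y:y+F(y)\le2x\}$. Then $g_F(0)=0$ and $g_F$ is 1-Lipschitz. The sets in this definition are initial intervals, so Fubini's theorem gives $\|F-F'\|_1=4\|g_F-g_{F'}\|_1$.

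Expand $g_F$ in the orthonormal basis $\sqrt2\sin((j-\frac12)\pi x)$, $j\ge1$, with coefficients $\hat g_j$. Integration by parts and Bessel's inequality give $\sum j^2\hat g_j^2\le1$. For $i\ge0$, let block $i$ be the vector $(\hat g_j)_{2^i\le j<2^{i+1}}$. Let $z_i$ be $2^i$ times its Euclidean norm, rounded up to a multiple of $2^{-i}$. Then $z_i$ has at most $2^i+1$ possible values, and $\|z\|_2\le3$.

At stage $k$, discard the blocks $i>k$. For $i\le k$, record $z_i$ and quantize block $i$, within the ball of radius $2^{-i}z_i$, to relative accuracy $4^{i-k}$. By the volume bound this needs at most $(3\cdot4^{k-i})^{2^i}$ points. The logarithm of the total number of codewords is therefore at most $C\sum_{i\le k}2^i(1+k-i)\le C2^k$. The $L_2$ error is at most $2^{-k}\tilde e_k$, where $\tilde e_k=\sum_i2^{-|i-k|}z_i$. Young's inequality gives $\|\tilde e\|_2\le9$.

For each codeword, fix a nondecreasing $\hat F:[0,1]\to[0,1]$ whose $g_{\hat F}$ minimizes the $L_2$ distance to the codeword up to an additive $4^{-k}$. For the codeword of $F$, we get $\|F-\hat F\|_1\le4\cdot2^{-k}(2\tilde e_k+2^{-k})$.

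**Paths.** View $q$ as a step function on $n$ equal cells of $[0,1]$. It equals $P(F^+-F^-)$ with $F^\pm$ nondecreasing and $[0,1]$-valued. Approximate both functions and average over each cell. Averaging does not increase the $L_1$ error. ∎

Extend each $u\in\mathcal N(n,P,k)$ by $-1$ after time $n$, and give it weight

$$\omega(u)=\frac1{10\,n^2P^2(k+1)^2\,|\mathcal N(n,P,k)|}.$$

Give the path $u\equiv-1$ weight $\frac12$. These weights sum to less than one. With $h_u(t,s)=\mathbf 1\{s\le u_t\}$, the chain dictionary consists of all differences $h_u-h_v$, with weights $\omega(u)\omega(v)$.

### A.2 The box dictionary

Split time into epochs $[n,2n)$ with $n=1,2,4,\dots$. A *box* is $I\times J$, where $I$ is a dyadic subinterval of an epoch and $J$ is a dyadic subinterval of $(0,1]$ of length at least $1/n$. An epoch has at most $4n^2$ boxes, and the indicator of each gets weight $1/(8n^3)$. Replace the feature $\pi_t$ by its restrictions to the epochs, with weights $1/(2n)$. Keep only the rates $r\le1+\log_2n$.

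The point $(t,S_t)$ lies in $O(\log^2t)$ boxes. The bettors of the first kind with $s\le t$ all place the same stake, so only their total capital is stored. A round therefore takes $O(\log^3t)$ operations.

## Appendix B. Deferred proofs

### B.1 Bounded capital (Proposition 4.3)

Inspection of (1) gives the first claim. It also shows that $(L_t-p_t)\Psi(\pi_t)\le0$ in each case. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, and $|L_t-p_t|\le1$,

$$E_t\le E_{t-1}+(L_t-p_t)\Psi(\pi_t)\le E_{t-1}.$$

Hence $W_{i,T}\le E_0\le1$, which is (2). ∎

For DSA, (2) and its consequences hold until the guard fires.

### B.2 Safety (Theorem 5.1)

A release lowers the surplus by less than one, so the guard gives part 1.

For part 2, let $y_t=\theta(A_t-\pi_t)(L_t-\alpha)$. Given $\mathcal F_{t-1}$, $S_t$ and $L_t$, this has mean zero and second moment at most $\theta^2\pi_t$. As $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_{t=s}^u(y_t-\theta^2\pi_t)$ is a supermartingale in $u$. By Ville's inequality and a union bound, with probability at least $1-\delta/3$,

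$$\sum_{t=s}^uy_t\le\theta^2\sum_{t=s}^u\pi_t+\log\frac{3s(s+1)}\delta\qquad\text{for all }s\le u.$$

Work on this event. Suppose that rounds $s,\dots,u$ are saving rounds and the guard has not fired. In these rounds $\pi_t(p_t-\alpha)\le-2\theta\pi_t$. Applying (2) to the bettor that starts at $s$, we obtain

$$U_{s-1}-U_u=\sum_{t=s}^u\Big[\frac{y_t}\theta+\pi_t(L_t-p_t)+\pi_t(p_t-\alpha)\Big]\le d_s .$$

During the initial saving run, therefore, $U_u\ge-d_1=1-b$. A spending round $t$ ends with $U_t>w_t-1>d_{t+1}$, so the surplus stays positive through any saving run that follows it. By induction the guard never fires, and $U_t\ge0$ from the first spending round onward. ∎

### B.3 Necessity of the allowance (Proposition 5.2)

The losses on released rounds form an initial segment of an i.i.d. Bernoulli$(\alpha-\gamma)$ sequence $(L_i')$. Let $X_n=\sum_{i\le n}(L_i'-\alpha)$, and let $\vartheta>0$ solve $\mathbb Ee^{\vartheta X_1}=1$. The variational formula for relative entropy gives

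$$\vartheta\gamma\le\mathrm{KL}(\alpha+\gamma\,\|\,\alpha-\gamma)\le\frac{8\gamma^2}{\alpha(1-\alpha)}.$$

Stop the martingale $e^{\vartheta X_n}$ when $X_n$ first exceeds $b$. Since $X_n\to-\infty$, optional stopping shows that this happens with probability at least $e^{-\vartheta(b+1)}$. On that event the wrapper must release only finitely often. Hence $e^{-\vartheta(b+1)}\le\delta$. ∎

### B.4 Certification barrier (Theorem 5.3)

Let $\mu=16\gamma$. For $y_t\in[\frac58,\frac78]$, let the failure probability be $\alpha-2\mu(y_t-\frac12)$ at scores up to $\frac12$, and $\alpha+\mu$ above. Then $q_t^\star=y_t$, and (R) holds with $q'\equiv\frac12$. The gap equals $\sum_t(y_t-\hat q_t)$ plus a martingale of variance at most $T$, which is negligible below.

**Part 1.** Take $m=\lceil C_\alpha T^{1/3}\rceil$ blocks of $n=\lfloor T/m\rfloor$ rounds. Put $y_t=\frac58+\frac i{4m}$ on block $i$, and $y_t=\frac78$ on any remaining rounds. Lowering $y_t$ by $\frac1{4m}$ on one block gives another improving stream. The relative entropy between the two is $O_\alpha(T/m^3)$, so for large $C_\alpha$ their total variation distance is at most $0.1$.

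On the original stream, each block therefore has $\hat q_t\le y_t-\frac1{4m}$ throughout, with probability at least $0.8$. By Markov's inequality, at least half of the blocks do so with probability at least $0.6$. Also, $\hat q_t\le y_t$ for all $t$ with probability at least $0.9$. Hence $\sum_t(y_t-\hat q_t)\ge n/8$ with probability at least $0.5$.

**Part 2.** Take $y_t\equiv\frac78$. Before round $t$, this stream has the same law as one that drops to $\frac58$ at round $t$. Thus $\mathbb P(\hat q_t>\frac58)\le0.1$ for each $t$. With probability at least $0.7$, at least half of the rounds have $\hat q_t\le\frac58$ and none has $\hat q_t>\frac78$. Then $\sum_t(y_t-\hat q_t)\ge T/8$. ∎

### B.5 Forecast errors cancel below a moving threshold

**Lemma B.1.** Assume (D). Fix a predictable path $q$ and any channel weights $\kappa_{j,t}\in[0,1]$ computed from the observed past. With the chain dictionary, with probability at least $1-\delta/6$, for all $T$ before the guard fires and all $j\le T+1$,

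$$\Big|\sum_{t\le T}\kappa_{j,t}(\pi_t-H_t)(L_t-p_t)\Big|\le C\big(\mathcal R(T,DP_T(q))+\varepsilon_T\big).$$

With the box dictionary, the bound is $C\sqrt{DP_T(q)T}\,\ell_T^2$.

*Proof.* For a feature $f$, let $n(f)=\sum_{t\le T}f_t^2$ and $\Gamma(f)=\log(1/\omega(f))+\ell_T$. Apply (2) with both signs and the least $r\ge1$ such that $4^r\Gamma(f)\ge n(f)$. This gives

$$\Big|\sum_{t\le T}\kappa_{j,t}f_t(L_t-p_t)\Big|\le C\big(\sqrt{n(f)\Gamma(f)}+\Gamma(f)\big).\tag{5}$$

The contribution of $\pi_t$ is thus at most $C\varepsilon_T$, after summing over epochs in the box case. It remains to treat $H_t$.

For adapted $Y_t\in\{0,1\}$, the process $\exp\sum_t(Y_t-2\mathbb E_{t-1}Y_t)$ is a supermartingale. Take any countable family of predictable paths $u$, with weights $\omega(u)$ summing to at most one. By Ville's inequality, with probability at least $1-\delta/6$, for all $u$ and $T$,

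$$\sum_{t\le T}|H_t-h_u(t,S_t)|\le2D\sum_{t\le T}|q_t-u_t|+\log\frac6{\delta\,\omega(u)}.\tag{6}$$

**Chain dictionary.** Use (6) for the paths of Appendix A.1. Fix $T$, and let $P=\lceil P_T(q)\rceil$ and $M=DP$. We may assume $M<T$, since otherwise the trivial bound $T$ suffices. Take $u^k\in\mathcal N(T,P,k)$ from Lemma A.1 and write $h_k=h_{u^k}$. By (6), $h_k$ and $H$ disagree on at most

$$2MT2^{-k}e_k+C(2^k+\ell_T)\tag{7}$$

rounds. With $k_0=\lceil\log_2M\rceil$ and $k_1=\lceil\log_2\sqrt{MT}\rceil$, decompose

$$H=h_{k_0}+\sum_{k_0<k\le k_1}(h_k-h_{k-1})+(H-h_{k_1}).$$

The first term contributes at most $C(\sqrt{MT}+\varepsilon_T)$, by (5) with $n(f)\le T$. The last term contributes at most the same amount, by (7). Link $k$ has $\Gamma\le C(2^k+\ell_T)$, so (5) and (7) bound its contribution by

$$C\Big(\sqrt{MT(e_k+e_{k-1})}+\sqrt{T\ell_TM2^{-k}}+2^k+\ell_T\Big).$$

The last three terms sum over $k$ to at most $C(\sqrt{MT}+\varepsilon_T)$. For the first, Hölder's inequality gives

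$$\sum_{k=k_0}^{k_1}\sqrt{e_k}\le(k_1-k_0+1)^{3/4}\Big(\sum_ke_k^2\Big)^{1/4}\le C\log^{3/4}(e+T/M).$$

**Box dictionary.** Let $P=P_T(q)$ and $M=DP$. Fix an epoch $[n,2n)$, truncated at $T$. If $M\ge n$, it contributes at most $\sqrt{Mn}$, so assume $M<n$.

Let $u^0\equiv0$. For $k\ge1$, define $u^k$ by rounding $q_t$ to the nearest multiple of $2^{-k}$ at the start of the epoch, and again whenever the stored value is more than $2^{-k}$ from $q_t$. This path is predictable and changes at most $2^{k+1}P$ times. Apply (6) within epochs, with a union bound over $n$ and $k$. It shows that $h_{u^k}$ and $H$ disagree on at most $2Dn2^{-k}+C\ell_T$ rounds, for every $k\le\log_2n$.

Since $|u^k_t-u^{k-1}_t|\le3\cdot2^{-k}$, link $k$ is a signed sum of at most $C2^kP\ell_T$ disjoint boxes. By (5) and Cauchy–Schwarz, it contributes at most $C(\sqrt{Mn}\,\ell_T+2^kP\ell_T^2)$. Stop at $k=\lfloor\log_2\sqrt{Dn/P}\rfloor\le\log_2n$. The remainder is at most $C(\sqrt{Mn}+\ell_T)$. The epoch thus contributes at most $C\sqrt{Mn}\,\ell_T^2$, and the sum over epochs is geometric. ∎

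### B.6 Upper bound (Theorem 5.4)

Let $\sigma_t$ indicate a spending round. Put $\tilde H_t=H_t$ in spending rounds and $\tilde H_t=H_t'$ in saving rounds. Until the guard fires, the first claim of Proposition 4.3 gives:

- in a spending round, $H_t-\pi_t\le\lambda_t(\pi_t-H_t)(\alpha-p_t)$;
- in a saving round, $\Lambda(\pi_t-H'_t)(\alpha-p_t)\ge\pi_t-H'_t\ge-H_t$.

In both cases, $H_t-\sigma_t\pi_t\le2(1-\sigma_t)H_t+\lambda_t(\pi_t-\tilde H_t)(\alpha-p_t)$. Rearranging,

$$H_t-\sigma_tA_t\le\lambda_t(U_t-U_{t-1})+\lambda_t(\pi_t-\tilde H_t)(L_t-p_t)+\zeta_t,\tag{8}$$

where

$$\zeta_t=(\pi_t-A_t)\big(\sigma_t+\lambda_t(\alpha-L_t)\big)+2(1-\sigma_t)H_t-\lambda_t\tilde H_t(\alpha-L_t).$$

We sum each of the three terms on the right of (8).

**Surplus term.** Let $\Phi_w(u)=\int_u^\infty\mathrm{clip}(2-v/w,0,1)\,dv\ge0$. Then $\Phi_w(0)=\frac32w$, $\Phi_w''\le1/w$, and $\partial_w\Phi_w\le\frac32$. Taylor's theorem gives

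$$\frac{\lambda_t}\Lambda(U_t-U_{t-1})\le\Phi_{w_t}(U_{t-1})-\Phi_{w_t}(U_t)+\frac1{2w_t}.$$

As $w_t$ is increasing and at least $\sqrt t$, the surplus terms sum to at most $\Lambda(\frac32w_T+\sqrt T)\le C\Lambda(\sqrt T+\ell_T/\gamma)$.

**Forecast term.** We have $\lambda_t(\pi_t-\tilde H_t)=\Lambda\kappa_{1,t}(\pi_t-H_t')+\Lambda\kappa_{2,t}(\pi_t-H_t)$. Apply Lemma B.1 to $q'$ and to $q$. With probability at least $1-\delta/3$, the sum is at most $C\Lambda(\mathcal R(T,M_T)+\varepsilon_T)$ for all $T$, or the corresponding bound for boxes.

**Noise term.** We have $\mathbb E_{t-1}\zeta_t\le0$. This follows from the safety of $q$ in spending rounds, and from (R) and $\Lambda\gamma=2$ in saving rounds. Also $|\zeta_t|\le4\Lambda$. By Azuma's inequality and a union bound, with probability at least $1-\delta/3$ the sum is at most $C\Lambda\sqrt{T\ell_T}$ for all $T$.

Intersect these events with that of Theorem 5.1. Then $\sum_{t\le T}(H_t-\sigma_tA_t)$ is at most the right side of (3) for all $T$, which proves every claim. ∎

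### B.7 Lower bound (Theorem 5.5 and Corollary 5.6)

Put $M=DP$, $\mu=16\gamma$, $\beta=\alpha+\mu$ and $v=\beta(1-\beta)\ge\alpha(1-\alpha)/2$. We build a stream with uniform scores whose frontier has total variation at most $M/2$. Dividing the scores by $D$ then gives density $D$ and $P_T(q^\star)\le1+P/2\le P$.

Let $\rho=M/(32T)$, which is small when $x_0$ is large. Let $n$ be the largest power of 8 not exceeding $\rho^{-0.6}$. Put $n_k=8^{-k}n$ for $0\le k<K$, where $K$ is maximal subject to $n_{K-1}\ge\rho^{-0.55}$. Then $K\asymp\log(1/\rho)$. Set

$$a=\frac1{4\sqrt K},\qquad z_k=\frac{a\rho n_k^2}8,\qquad\eta_k=\frac2{n_k\sqrt{a\rho}}.$$

Thus $\eta_k^2z_k=\frac12$, and $\max_k\eta_k\to0$ as $\rho\to0$. Divide time into blocks of $n$ rounds.

**Step 1: a random frontier.** Index a block by $t\in[0,n)$, and let $f_0(t)=y+\rho t$. Level $k$ partitions the block into intervals $I$ of length $n_k$. Each interval has an independent uniform sign $\epsilon_I$. Call $I$ *live* if the slope of $f_k$ on it lies in $[\rho/2,3\rho/2]$. Define

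$$f_{k+1}(t)=f_k(t)+\epsilon_I\,a\rho\,\mathrm{dist}(t,I^c)\quad\text{on each live }I,$$

and $f_{k+1}=f_k$ elsewhere. By induction, $f_k$ is affine on the intervals of level $k$, with slope at least $\rho/4$. So $f_K$ increases from $y$ to $y+\rho n$.

The slope of $f_k$ on a given interval is $\rho$ plus a martingale sum of variance at most $Ka^2\rho^2=\rho^2/16$. By Chebyshev's inequality, each interval is live with probability at least $\frac34$.

Start with $y=\frac58$, and begin each block where the previous one ended. Reset $y$ to $\frac58$ if the block would otherwise pass $\frac78$. Hold the curve constant on leftover rounds. Its total variation is at most $2\rho T\le M/2$. For $M=2$ no reset occurs.

**Step 2: disjoint cores.** The *core* of a live interval $I$ of level $k$ is

$$\{(t,s):\ t\text{ lies in the middle half of }I,\ \ |s-f_k(t)|<a\rho n_k/8\}.$$

The expected number of rounds with $(t,S_t)$ in this core is $z_k$.

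At these times, $\epsilon_I(f_{k+1}-f_k)(t)\ge a\rho n_k/4$. The value $f_K(t)$ and all finer cores lie within $a\rho\sum_{j>k}n_j/2\le a\rho n_k/14$ of $f_{k+1}(t)$. Since $\frac14-\frac1{14}>\frac18$, all cores are disjoint. Moreover, the core of $I$ lies below $f_K$ if $\epsilon_I=1$, and above it otherwise. For small $\rho$, all cores have scores in $(\frac12,1)$.

**Step 3: the stream.** Each interval has a state $m_I$, initially zero. Round $t$ is a *hit* of $I$ if $(t,S_t)$ lies in its core and $|m_I|\le\frac12$. After a hit, $m_I$ changes by $\eta_k(\beta-L_t)$. Define

$$\Delta_t(s)=\frac{\epsilon_I\eta_kv}{1+\epsilon_Im_I}\quad\text{if }S_t=s\text{ would be a hit of }I,$$

and $\Delta_t(s)=0$ otherwise. On a core of level $k$ we have $|\Delta_t|\le2\eta_kv$, which is at most $\mu/4$ for small $\rho$. Let the conditional failure probability be

$$\varphi_t(s)=\begin{cases}\alpha-\chi_t,&s\le\frac12,\\ \beta-\Delta_t(s),&s>\frac12,\end{cases}\qquad \chi_t=2\int_{1/2}^{f_K(t)}(\mu-\Delta_t(s))\,ds\in\Big[\frac{3\mu}{16},\frac{15\mu}{16}\Big].$$

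The function $q\mapsto\int_0^q(\varphi_t-\alpha)$ is negative on $(0,f_K(t))$, zero at $f_K(t)$, and positive afterwards. Hence $q_t^\star=f_K(t)$. Since $\chi_t/2\ge\gamma$, (R) holds with $q'\equiv\frac12$.

The selective risk $r_t(q)=q^{-1}\int_0^q\varphi_t$ is constant on $(0,\frac12]$. For $q>\frac12$ we have $r_t(q)\le\alpha+\frac38\cdot\frac54\mu<\varphi_t(q)$, so it increases there. The stream therefore has all the stated properties, for every choice of signs.

**Step 4: reduction to guessing signs.** With $H_t$ the frontier's gate,

$$\mu\,\mathrm{Gap}_T-U_T=\sum_{t\le T}\big[(H_t-A_t)(\beta-L_t)+H_t(L_t-\alpha)\big].\tag{9}$$

The second summand has conditional mean zero. Scores up to $\frac12$ contribute a nonnegative amount to the conditional mean of the first. Write $\pi_t(s)$ for the release probability at score $s$. The conditional mean of term $t$ is then at least

$$G_t=\int_0^1\big(\mathbf 1\{s\le q_t^\star\}-\pi_t(s)\big)\Delta_t(s)\,ds .$$

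By Step 2, the integrand is nonnegative. The sum $G$ of the $G_t$ over one block satisfies

$$0\le G\le\bar G:=\sum_{k<K}\frac n{n_k}\,z_k\cdot2\eta_kv=\tfrac12Knv\sqrt{a\rho}.$$

**Step 5: the signs cannot be guessed.** Condition on the wrapper's seed and on all earlier blocks. Let $\mathbb Q$ be the joint law of this block's signs and transcript when $\chi_t$ is replaced by $\chi_t^0=2\mu(f_0(t)-\frac12)$. We have $|\chi_t-\chi_t^0|\le\rho n$. By the chain rule, the relative entropy between the true law and $\mathbb Q$ is at most $C_\alpha\rho^2n^3\le C_\alpha\rho^{0.2}$. For small $\rho$, their total variation distance is at most $1/32$.

Let $\mathbb Q_0$ be obtained from $\mathbb Q$ by also deleting $\Delta_t$ from the failure probability. Under $\mathbb Q_0$, the signs are independent of the transcript. Checking $L_t=0$ and $L_t=1$ shows that a hit of $I$ multiplies the likelihood ratio by

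$$\frac{1+\epsilon_I\big(m_I+\eta_k(\beta-L_t)\big)}{1+\epsilon_Im_I}.$$

These factors telescope. At every time, therefore,

$$\frac{d\mathbb Q}{d\mathbb Q_0}=\prod_I(1+\epsilon_Im_I).$$

Each $m_I$ is determined by the transcript and the signs of strictly coarser levels. Fix $I$ at level $k$. Average out the finer levels, starting with the finest, and then the other signs of level $k$. Each of their factors averages to one. Thus under $\mathbb Q$, given the past transcript, $S_t$ and the coarser signs, $\epsilon_I=\pm1$ with probability $(1\pm m_I)/2$. This has two consequences.

First, on a hit of $I$, the conditional mean of $(H_t-\pi_t)\Delta_t(S_t)$ is

$$\frac{1+m_I}2\cdot\frac{(1-\pi_t)\eta_kv}{1+m_I}+\frac{1-m_I}2\cdot\frac{\pi_t\eta_kv}{1-m_I}=\frac{\eta_kv}2,$$

whatever the wrapper does.

Second, on a hit of $I$, the conditional mean of $\Delta_t(S_t)$ is zero. Given the coarser signs, $m_I$ is therefore a martingale with second moment at most $\eta_k^2vz_k\le\frac18$. At any time, $|m_I|\le\frac12$ with probability at least $\frac12$. A live interval thus receives at least $z_k/2$ hits in expectation.

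Combining these facts,

$$\mathbb E_{\mathbb Q}G\ge\sum_{k<K}\frac n{n_k}\cdot\frac34\cdot\frac{z_k}2\cdot\frac{\eta_kv}2=\frac3{32}\bar G .$$

Under the true law, the conditional mean of $G$ is therefore at least $\bar G/16$.

**Step 6: concentration.** The number of blocks tends to infinity as $\rho\to0$. By Azuma's inequality, with probability at least $0.95$,

$$\sum_{t\le T}G_t\ge\Big\lfloor\frac Tn\Big\rfloor\frac{\bar G}{32}\ge c_\alpha T\sqrt\rho\,K^{3/4}.$$

The right side has order $\mathcal R(T,M)$. With probability at least $0.95$, the sum (9) is within $C\sqrt T$ of the sum of its conditional means, and this error is negligible. So (4) holds with probability at least $0.9$ on average over the signs. It therefore does so for some fixed choice of signs.

For Corollary 5.6, insert $U_T\ge-b$ in (4). In (3), both $\varepsilon_T$ and $\ell_T/\gamma$ are at most $\mathcal R(T,1)$ for large $T$. ∎

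### B.8 No margin (Theorem 5.7)

Use the chain dictionary, and let $W=C_1B$ for a large universal constant $C_1$. Keep a counter $J_t$ with $J_0=0$, and put $Z_t=U_t+WJ_t$. Treat every round as a spending round, with

$$\lambda_t=e^{-Z_{t-1}/W},\qquad c_t=\alpha+1/\lambda_t,\qquad\kappa_{j,t}=\lambda_te^{-j}\mathbf 1\{J_{t-1}=j-1\}.$$

Increase the counter by one after round $t$ if $U_t+WJ_{t-1}<-W(J_{t-1}+1)$. By induction $Z_t\ge-W(J_t+1)$, so $\kappa_{j,t}\le1$. Omit the bettors of the first kind, and use the guard with

$$b=1+W\big(1+2\log(6+4T/W)\big)\le CB\log(e+T/M).$$

Fix $t\le T$ before the guard fires, and let $J=J_t$. Inequality (8) holds with $\sigma\equiv1$. Apply Lemma B.1 and Azuma's inequality separately to each channel $j$, on which $|\zeta_s|\le3e^j$. With probability at least $1-\delta$, simultaneously for all such $t$, the forecast and noise terms total at most $\sum_{j\le J+1}Ce^jB\le Ce^JB$.

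For the surplus term, use the potential $We^{-Z/W}$, which starts at $W$. Round $s$ changes it by at most $-\lambda_s(U_s-U_{s-1})+\lambda_s/W$, apart from any increase of the counter. The $j$-th increase of the counter lowers it by at least $We^j/2$. Hence, also when $J=0$,

$$\sum_{s\le t}\lambda_s(U_s-U_{s-1})\le\tfrac32W-\tfrac12We^J+e^{J+1}T/W .$$

Since $T/W\le B$, a large enough $C_1$ gives

$$\mathrm{Gap}_t(q)\le\tfrac32W-\tfrac14We^J .$$

This proves the gap bound. As $\mathrm{Gap}_t(q)\ge-T$, it also gives $e^J\le6+4T/W$. Therefore $U_t\ge-W(2J+1)\ge1-b$, and by induction the guard does not fire by time $T$. ∎
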